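# How Large Must a Neighborhood Be? The Exact Cost of Small Contrast Sets in Composite Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A composite likelihood contrasts each observation with a neighborhood of alternative outcomes. We ask how accurate such an estimator can be when every neighborhood has at most $k$ elements. For exponential families on structures of size $\ell$, we find the optimal asymptotic variance of a one-component estimator, with its exact constant. The only unavoidable loss is in the scale of the parameter vector, and it is governed by the minimax risk for a bounded normal mean. Full efficiency is possible if and only if $\log k\gg\sqrt\ell$. With two components, $k\gg\sqrt\ell$ is enough.

## 1. Introduction

Maximum likelihood for a structured model requires a sum over exponentially many outcomes. Many estimators replace this sum by one over a neighborhood of the observation (Besag, 1975; Lindsay, 1988; Smith & Eisner, 2005). Liang and Jordan (2008) allow the neighborhoods to be the blocks of any partition of the outcome space. Their comparison theorem says that, in a well-specified model, coarsening the partition never increases the variance of a one-component estimator. It does not say how large the blocks must be before the estimator is good.

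Familiar neighborhoods suggest a pessimistic answer. In a chain of length $\ell$, a neighborhood of size $k$ obtained by masking positions carries information $O(\log k)$, while the full likelihood carries information of order $\ell$. Masks therefore need $k=e^{\Omega(\ell)}$.

We optimize over all partitions. Let the model have a fixed number of count features and Fisher information about $\ell f(\theta)$. Our general result is that, as $k\to\infty$, the best asymptotic variance is

$$
\Sigma^*(\theta)=\frac1\ell\left[f^{-1}+\Big(\frac1{\rho(\tau)}-1\Big)\frac{\theta\theta^\top}{\sigma^2}\right],
\qquad \sigma^2=\theta^\top f\theta,\qquad \tau=\frac{\log k}{2\sigma\sqrt\ell}. \tag{1}
$$

Here $\rho(\tau)$ is the minimax squared error for estimating a mean in $[-\tau,\tau]$ from one unit-variance normal observation. A single partition attains (1) at all $\theta$ simultaneously, and none does better on average over $\theta$.

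We also show that a second component changes the answer exponentially. The specific conclusions are:

| To match maximum likelihood for | Components | Neighborhood size |
|---|---|---|
| the direction of $\theta$ | 1 | any $k\to\infty$ suffices |
| all of $\theta$ | 1 | $\log k/\sqrt\ell\to\infty$ is necessary and sufficient |
| all of $\theta$ | 2 | $k/\sqrt\ell\to\infty$ suffices |

## 2. Estimators and Neighborhoods

### 2.1 Composite likelihood estimators

Let $p_\theta(z)=\exp\{\theta\cdot\phi(z)-A(\theta)\}$ on a finite set $\mathcal Z$, and let $\mu=\nabla A(\theta)$ be the mean of $\phi$. The data are $n$ independent draws from $p_\theta$.

For a partition $r$ of $\mathcal Z$, the *neighborhood* $r(z)$ is the block containing $z$. The *size* of $r$ is the cardinality of its largest block. The estimator with components $r_1,\dots,r_J$ maximizes $\hat{\mathbb E}\sum_j\log p_\theta(z\mid r_j(z))$.

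Liang and Jordan (2008) show that $\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,\Sigma)$, where

$$
\Sigma=\Gamma^{-1}\mathbb E[\psi\psi^\top]\Gamma^{-1},\qquad
\psi=\sum_j\big(\phi-\mathbb E[\phi\mid r_j]\big),\qquad
\Gamma=\mathbb E[\psi(\phi-\mu)^\top], \tag{2}
$$

provided the *sensitivity* $\Gamma$ is invertible. For one component, $\Gamma_r=\mathbb E\operatorname{var}(\phi\mid r)$ and $\Sigma_r=\Gamma_r^{-1}$. If $\Gamma_r$ is singular and $W\succeq0$, we read $\operatorname{tr}(W\Sigma_r)$ as $\lim_{\epsilon\downarrow0}\operatorname{tr}(W(\Gamma_r+\epsilon I)^{-1})$.

### 2.2 Exponential families on large structures

We take a sequence of models indexed by $\ell$, with the number of features $d$ fixed, and study $\Sigma$ as $\ell\to\infty$. Thus the limit in $n$ is taken first. Let $\Theta\subset\mathbb R^d\setminus\{0\}$ be open. We assume:

- **(A1)** The features are counts: $\phi\in\mathbb Z^d$ and $\|\phi\|_\infty\le C\ell$.
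- **(A2)** $\ell^{-1}\nabla^2A(\theta)\to f(\theta)\succ0$, uniformly on compact subsets of $\Theta$.
- **(A3)** On each compact subset of $\Theta$ there are $c,C>0$ with $|\mathbb E_\theta e^{it\cdot\phi}|\le Ce^{-c\ell|t|^2}$ for $t\in[-\pi,\pi]^d$.

Section 6 verifies these for a tagging model. Write $P_\theta(v)$ for the probability that $\phi=v$ and $\gamma$ for the standard normal density on $\mathbb R^d$. Put

$$x(v)=(\ell f(\theta))^{-1/2}(v-\mu),\qquad X=x(\phi(Z)).$$

**Lemma 1.** *The following hold for large $\ell$, uniformly on compact subsets of $\Theta$.*

*(a) $\log\mathbb E_\theta e^{h\cdot X}\to|h|^2/2$, uniformly for bounded $h$.*

*(b) $\sup_{v\in\mathbb Z^d}|\det(\ell f)^{1/2}P_\theta(v)-\gamma(x(v))|\to0$.*

*(c) $P_\theta(v)\le C\ell^{-d/2}e^{-|x(v)|}$.*

*(d) If $v\in\mathbb R^d$ and $|v-\mu|=o(\ell)$, a unique parameter $\theta_v$ has mean $v$, and*
$$\theta_v-\theta=(\ell f)^{-1}(v-\mu)+o(|v-\mu|/\ell).$$

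*(e) For fixed $a\in\mathbb Z^d$, uniformly over $v\in\mathbb Z^d$ with $|x(v)|\le\ell^{1/4}$,*
$$\frac{P_\theta(v+a)}{P_\theta(v)}=1-a\cdot(\ell f)^{-1/2}x(v)+o(\ell^{-1/2})(1+|x(v)|).$$

*Proof.* Part (a) is a Taylor expansion of $A$, and it implies $X\Rightarrow\mathcal N(0,I)$. Fourier inversion gives

$$\det(\ell f)^{1/2}P_\theta(v)=(2\pi)^{-d}\int_{(\ell f)^{1/2}[-\pi,\pi]^d}e^{-it\cdot x(v)}\,\mathbb E_\theta e^{it\cdot X}\,dt. \tag{3}$$

By (A3) the integrand is dominated by $Ce^{-c|t|^2}$, so (b) follows.

For (c), take a unit vector $h$ with $h\cdot x(v)=|x(v)|$ and put $\theta'=\theta+(\ell f)^{-1/2}h$. Then $P_\theta(v)=P_{\theta'}(v)e^{-|x(v)|}\mathbb E_\theta e^{h\cdot X}$. Apply (a) at $\theta$ and (b) at $\theta'$.

For (d), the function $A(\theta')-\theta'\cdot v$ is strictly convex, has Hessian at least $c\ell I$ on a fixed ball around $\theta$, and has gradient $o(\ell)$ at $\theta$. It therefore has a minimizer within $O(|v-\mu|/\ell)$ of $\theta$. Expanding $\nabla A$ gives the formula.

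For (e), apply (3) at $\theta_v$ to both $v+a$ and $v$, subtract, and multiply by $\sqrt\ell$. By dominated convergence the result is a multiple of $\int (t\cdot f^{-1/2}a)e^{-|t|^2/2}dt=0$, up to $o(1)$. Hence $P_{\theta_v}(v+a)/P_{\theta_v}(v)=1+o(\ell^{-1/2})$. The ratio at $\theta$ is this ratio times $e^{(\theta-\theta_v)\cdot a}$, and (d) finishes the proof. ∎

### 2.3 Review of the bounded normal mean

Let $\xi$ have law $\nu$ on $[-1,1]$ and let $\varepsilon\sim\mathcal N(0,1)$ be independent of it. Define

$$b(\nu,\tau)=\mathbb E\operatorname{var}(\xi\mid\tau\xi+\varepsilon),\qquad \beta(\tau)=\max_\nu b(\nu,\tau).$$

By Bayes' formula and dominated convergence, $b$ is jointly continuous in $\nu$ (weak topology) and $\tau\ge0$. So the maximum is attained, $\beta$ is continuous and positive, and $\beta(0)=1$. The minimax theorem gives $\rho(\tau)=\tau^2\beta(\tau)$.

The function $\rho$ is well understood. For $\tau\le1.05$ the maximizing $\nu$ is uniform on $\{-1,1\}$ (Casella & Strawderman, 1981). As $\tau\to\infty$, $1-\rho(\tau)\sim\pi^2/\tau^2$ (Bickel, 1981). For all $\tau$, $\rho(\tau)$ lies between $0.8$ and $1$ times $\tau^2/(1+\tau^2)$ (Donoho et al., 1990).

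## 3. Sketch of the Argument

Sensitivity is the variance of the features that remains once the neighborhood is known. A good neighborhood should therefore reveal little about $\phi$.

One combination of the features cannot be hidden. In a block of $k$ outcomes, the observed one rarely has conditional probability much below $1/k$. The probability of the block thus locates $\log p_\theta(Z)$, and hence $\theta\cdot\phi$, in an interval of length about $\log k$.

Now $\theta\cdot\phi$ is approximately normal with standard deviation $\sigma\sqrt\ell$. In standard units, the block reveals a normal variable plus an offset in $[-\tau,\tau]$. A designer who does not know $\theta$ cannot make the offset depend on that normal variable, and can choose only its law. The law that leaves the most variance is the least favorable prior for the bounded normal mean.

The other $d-1$ directions lie along level sets of the probability. A block can spread across a level set using few elements, so these directions cost nothing in the limit.

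## 4. One Component

**Theorem 1.** *Assume (A1)–(A3). Let $k\to\infty$ with $\log k=O(\sqrt\ell)$, and define $\Sigma^*$ by (1).*

*(a) There are partitions $r$ of size at most $k$, not depending on $\theta$, such that*
$$\Sigma_r(\theta)\preceq(1+o(1))\,\Sigma^*(\theta)$$
*uniformly on compact subsets of $\Theta$.*

*(b) For any partitions $r$ of size at most $k$, any probability density $q$ on $\Theta$, and any measurable family of nonzero matrices $W(\theta)\succeq0$,*
$$\liminf_{\ell\to\infty}\int\frac{\operatorname{tr}(W\Sigma_r)}{\operatorname{tr}(W\Sigma^*)}\,q(\theta)\,d\theta\ge1.$$

We first normalize. Put $\lambda=\frac12\log k$, $u=f^{1/2}\theta/\sigma$ (a unit vector), and

$$D=(\ell f)^{-1/2}\big(I-uu^\top+\rho(\tau)^{-1/2}uu^\top\big),\qquad M=D^\top\Gamma_rD.$$

Then $\Sigma^*=DD^\top$ and $\Sigma_r=DM^{-1}D^\top$, so the task is to compare $M$ with $I$.

Write $y\in\mathbb R^d$ as $y_\perp+y_0u$ with $y_\perp\perp u$, and put $\alpha=y_0/\sqrt{\beta(\tau)}$. Then

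$$
y^\top My=\min_g\mathbb E\big(T-g(r(Z))\big)^2,\qquad T=y_\perp\cdot X+\alpha\,\frac{u\cdot X}{\tau}. \tag{4}
$$

Note that $u\cdot X/\tau=\theta\cdot(\phi-\mu)/\lambda$.

For any distribution on at most $k$ points, the log-probability has variance at most $\frac14\log^2k+1$ (Reeb & Wolf, 2015, Theorem 8). Applying this in each block gives

$$\theta^\top\Gamma_r\theta\le\lambda^2+1. \tag{5}$$

By (4) and (5), $M$ is bounded on compact subsets of $\Theta$, uniformly in $r$ and in large $\ell$.

### 4.1 No partition does better

**Lemma 2.** *For any sequence of partitions of size at most $k$, any $y$, and any continuous density $q$ with compact support in $\Theta$,*
$$\limsup_{\ell\to\infty}\int y^\top My\;q\,d\theta\le|y|^2.$$

*Proof.* Draw $\theta\sim q$ and then $Z\sim p_\theta$. Let $\bar p$ and $\bar P$ be the marginal laws of $Z$ and $\phi(Z)$.

*Step 1: replacing $p_\theta$ by $\bar p$.* Since $p_\theta(z)$ depends on $z$ only through $\phi(z)$,

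$$\log\frac{p_\theta(Z)}{\bar p(Z)}-\frac d2\log\ell=\log\big(\ell^{d/2}P_\theta(\phi)\big)-\log\big(\ell^d\bar P(\phi)\big). \tag{6}$$

We show that both logarithms on the right are bounded in $L^2$.

The first is bounded above by Lemma 1(c). It is below $-t$ with probability at most
$$\sup_\theta\sum_v\ell^{-d/2}\min\{e^{-t},Ce^{-|x(v)|}\}\le C'e^{-t/2},$$
where the supremum is over the support of $q$.

For the second, integrate Lemma 1(c) against $q$ and change variables from $\theta$ to $\mu$. This map is injective, with Jacobian at least $c\ell^d$ on the support of $q$. We obtain $\bar P(v)\le C\ell^{-d}$, so the second logarithm is bounded above. By (A1), $\phi$ takes $O(\ell^d)$ values, so it is below $-t$ with probability $O(e^{-t})$.

*Step 2: what the block reveals.* The variable $-\log\bar p(Z\mid r(Z))$ is nonnegative. Since blocks have at most $e^{2\lambda}$ elements, it exceeds $2\lambda+t$ with probability at most $e^{-t}$. Define

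$$\xi=\min\{-\lambda^{-1}\log\bar p(Z\mid r(Z)),\,2\}-1\in[-1,1].$$

This is a function of $Z$ alone. By Step 1,

$$\theta\cdot(\phi-\mu)=\log\bar p(r(Z))-\lambda(\xi+1)+\tfrac d2\log\ell-\mathbb E_\theta\log p_\theta+O_{L^2}(1).$$

Dividing by $\lambda\to\infty$, we get a function $G$ of $(\theta,r(Z))$ such that

$$\frac{u\cdot X}{\tau}=G-\xi+o_{L^2}(1). \tag{7}$$

*Step 3: the offset is asymptotically independent of $X$.* Pass to a subsequence attaining the limsup, along which $\lambda/\sqrt\ell$ converges and $(\theta,\xi,X)$ converges in law. Then $\tau$ converges to some $\tau_\infty(\theta)\ge0$, uniformly on the support of $q$.

Fix $h\in\mathbb R^d$ and a bounded continuous function $F$. Exponential tilting and Lemma 1(a) give

$$
\begin{aligned}
\mathbb E\Big[F(\theta,\xi)\,e^{h\cdot f^{1/2}X-h^\top fh/2}\Big]
&=\int q(\theta)\,\mathbb E_{\theta+h/\sqrt\ell}\big[F(\theta,\xi(Z))\big]\,d\theta+o(1)\\
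&=\mathbb E F(\theta,\xi)+o(1).
\end{aligned}
$$

The last equality follows by translating $\theta$ and using the uniform continuity of $qF$. The exponentials are uniformly integrable by Lemma 1(a), so the identity passes to the limit. It identifies the conditional moment generating function: in the limit, $X\sim\mathcal N(0,I)$ independently of $(\theta,\xi)$.

*Step 4: a predictor.* For bounded continuous $\eta$, use $g=\alpha(G-\eta(\theta,\tau G))$ in (4). By (7),

$$T-g=y_\perp\cdot X-\alpha\big(\xi-\eta(\theta,\tau G)\big)+o_{L^2}(1),\qquad \tau G=u\cdot X+\tau\xi+o_{L^2}(1).$$

In the limit, given $\theta$, the variable $y_\perp\cdot X$ is centered and independent of $(u\cdot X,\xi)$. The limsup is therefore at most

$$\mathbb E\Big[|y_\perp|^2+\frac{y_0^2}{\beta(\tau_\infty)}\big(\xi-\eta(\theta,u\cdot X+\tau_\infty\xi)\big)^2\Big].$$

Bounded continuous functions are dense in $L^2$. Taking the infimum over $\eta$ thus replaces the squared error by $b(\nu_\theta,\tau_\infty)$, where $\nu_\theta$ is the limiting law of $\xi$ given $\theta$. This is at most $\beta(\tau_\infty)$, and $|y_\perp|^2+y_0^2=|y|^2$. ∎

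*Proof of Theorem 1(b).* The integrand is nonnegative, so by truncation we may assume that $q$ is bounded with compact support. Pass to a subsequence attaining the liminf, along which $\lambda/\sqrt\ell$ converges and $M$ converges weak-* in $L^\infty$ on a neighborhood of that support. By Lemma 2, the limit $M_\infty$ satisfies $M_\infty\preceq I$ almost everywhere.

The matrices $\tilde W=D^\top WD/\operatorname{tr}(D^\top WD)$ converge pointwise to some $\tilde W_\infty\succeq0$ of trace one. This is clear if $\tau$ has a positive limit. If $\tau\to0$, they tend to $uu^\top$ where $W\theta\ne0$, and do not depend on $\ell$ where $W\theta=0$.

Since $M^{-1}\succeq2I-M$, the ratio in the theorem satisfies
$$\operatorname{tr}(\tilde WM^{-1})\ge2-\operatorname{tr}(\tilde WM).$$
The integral of the right side against $q$ tends to $2-\int\operatorname{tr}(\tilde W_\infty M_\infty)\,q\ge1$. ∎

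### 4.2 An optimal partition

Let $N(v)$ be the number of outcomes with features $v$, and put $H(z)=\log N(\phi(z))$. The identity

$$p_\theta(z)=e^{-H(z)}P_\theta(\phi(z)) \tag{8}$$

lets $H$ stand in for $-\log p_\theta$ at every $\theta$ at once.

Choose integers $R\to\infty$ so slowly that $R^4\le\lambda$ and

$$\det(\ell f)^{1/2}P_\theta(v)=(1+o(1))\,\gamma(x(v))\quad\text{for }|x(v)|\le R^2, \tag{9}$$

uniformly on each compact subset of $\Theta$. Lemma 1(b) and a diagonal argument allow this. Put $w=\lambda/R$. Then $w\ge R^3$, $w\ge\lambda^{3/4}$, and $w=o(\sqrt\ell)$.

The partition is built in five stages.

1. **Cubes.** For each shift $s\in\{0,\dots,R-1\}$, tile $\mathbb R^d$ by cubes of side $R\sqrt\ell$ with a corner at $s\sqrt\ell(1,\dots,1)$. Let $Q_s(v)$ be the cube containing $v$. For each cube $Q$, pick $\theta_Q\in\Theta$ whose mean lies in $Q$, or any point of $\Theta$ if there is none. Let $\xi$ follow a maximizer of $b(\cdot,\tau(\theta_Q))$. Define $\nu_Q$ as the law of the integer in $[-R+2,R-2]$ nearest to $R\xi$.

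2. **Labels.** Give each outcome a label $(s,\zeta)$, with $\zeta$ an integer in $[-R+2,R-2]$. Do this so that, among outcomes with features $v$, the number labeled $(s,\zeta)$ is within one of $N(v)\,\nu_{Q_s(v)}(\zeta)/R$.

3. **Classes.** Group the outcomes by $\mathcal C=(s,\,Q_s(\phi),\,j)$, where $j=\zeta-\lfloor H/w\rfloor$. Within a class, $H$ varies by at most $(2R-3)w=\log k-3w$.

4. **Atoms.** Split each class according to $\zeta$, $\lfloor RH\rfloor$ and the vector $\lfloor R^2\phi/\sqrt\ell\rfloor$. The number of atoms in a class is polynomial in $\lambda$, hence $e^{o(w)}$.

5. **Blocks.** For a class with $|\mathcal C|$ outcomes, let $m=\lceil|\mathcal C|/k\rceil$. Form $m$ disjoint blocks, each taking $\lfloor|\mathcal A|/m\rfloor$ outcomes from every atom $\mathcal A$. Discard empty blocks and make leftover outcomes singletons.

Every block has at most $k$ elements, and the true parameter has not been used.

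*Proof of Theorem 1(a).* Since $M$ is bounded, it suffices to show $\liminf y^\top My\ge|y|^2$ for fixed $y$, along any sequence of parameters $\theta$ in a compact subset of $\Theta$.

*Step 1: what the class reveals.* By (8) and Lemma 1(b), there is a nonrandom $h_0$ with

$$H=h_0-\sigma\sqrt\ell\,u\cdot X+O_P(1). \tag{10}$$

Since $H\ge0$ and $u\cdot X$ is asymptotically normal, $h_0/\sqrt\ell\to\infty$. Hence $N(\phi)\ge e^{\sqrt\ell}$ with probability tending to one. Rounding the label counts therefore changes the law of $(\phi,s,\zeta)$ by $o(1)$ in total variation.

For all but an $O(R^{-1/2})$ fraction of shifts, $\mu$ is at distance at least $\sqrt{R\ell}$ from the boundary of $Q_s(\mu)$. So $Q_s(\phi)=Q_s(\mu)$ with probability tending to one.

Let $X^\circ\sim\mathcal N(0,I)$. By Lemma 1(b) and tightness, $\phi$ is within $o(1)$ in total variation of $\lfloor\mu+(\ell f)^{1/2}X^\circ\rfloor$. Independently of $X^\circ$, let $s^\circ$ be a uniform shift and let $\zeta^\circ\sim\nu_{Q_{s^\circ}(\mu)}$. The preceding observations give a coupling under which, with probability tending to one,

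$$(s,\zeta)=(s^\circ,\zeta^\circ),\qquad Q_s(\phi)=Q_{s^\circ}(\mu),\qquad |X-X^\circ|\le C\ell^{-1/2}.$$

By (10), $H/w$ differs by $o_P(1)$ from the normal variable $(h_0-\sigma\sqrt\ell\,u\cdot X^\circ)/w$. The variance of this variable tends to infinity, so its fractional part is asymptotically uniform. The two therefore have the same integer part with probability tending to one.

Put $\xi^\circ=\zeta^\circ/R$ and $U=u\cdot X^\circ+\tau\xi^\circ$. With probability tending to one, $j=-\lfloor h_0/w-RU/\tau\rfloor$, and so the class $\mathcal C$ equals a function $\mathcal C^\circ$ of $(s^\circ,U)$.

*Step 2: the block reveals no more.* Consider a class whose cube contains $\mu$. On it $|x|=O(R)$, so (8) and (9) give

$$\log p_\theta(z)=\text{const}-H(z)-\tfrac12|x(\phi(z))|^2+o(1).$$

Thus $\log p_\theta$ varies by $o(1)$ within an atom. Within the class it varies by at most $\log k-3w+O(R^2)\le\log k-2w$.

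Consequently each outcome has probability at most $ke^{-2w}/|\mathcal C|$ given the class. Each atom has at most $m-1<|\mathcal C|/k$ leftovers. The conditional probability of a leftover is therefore at most $e^{o(w)-2w}\to0$.

Let $I_Z\in\{1,\dots,m\}$ index the block of $Z$ within its class, with $I_Z=0$ for a leftover. Given the atom and $I_Z\ne0$, every index has probability $(1+o(1))/m$. Hence the pair (atom, $I_Z$) is within $o(1)$ in total variation of (atom, $\lceil m(\mathcal C)\omega\rceil$), where $\omega$ is uniform on $(0,1)$ and independent of everything else.

*Step 3: the remaining variance.* Put $G=j/R+h_0/\lambda$, a function of the class. By (10), $G=u\cdot X/\tau+\zeta/R+o_P(1)$. Therefore

$$T-\alpha G=T^\circ+o_P(1),\qquad T^\circ=y_\perp\cdot X^\circ-\alpha\xi^\circ.$$

The atom determines $\zeta$, and it determines $X$ to within $O(R^{-2})$. So some function $\tilde T$ of the atom also equals $T^\circ+o_P(1)$.

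Let $g$ attain the minimum in (4). Off the leftovers, $g-\alpha G=t(\mathcal C,I_Z)$ for some function $t$. Extend $t$ and $m$ arbitrarily where they are undefined, and let $\chi$ clip a real number to $[-L,L]$. Since $\chi$ is bounded and 1-Lipschitz, Steps 1 and 2 give

$$
\begin{aligned}
y^\top My&\ge\mathbb E\big(\chi(\tilde T)-\chi(t(\mathcal C,I_Z))\big)^2-o(1)\\
&\ge\mathbb E\big(\chi(\tilde T)-\chi(t(\mathcal C,\lceil m(\mathcal C)\omega\rceil))\big)^2-o(1)\\
&\ge\mathbb E\big(\chi(T^\circ)-\chi(t(\mathcal C^\circ,\lceil m(\mathcal C^\circ)\omega\rceil))\big)^2-o(1)\\
&\ge\mathbb E\operatorname{var}\big(\chi(T^\circ)\mid s^\circ,U\big)-o(1).
\end{aligned}
$$

As $L\to\infty$, $\chi(T^\circ)\to T^\circ$ in $L^2$ uniformly in $\ell$. Finally,

$$\mathbb E\operatorname{var}(T^\circ\mid s^\circ,U)=|y_\perp|^2+\frac{y_0^2}{\beta(\tau)}\,\mathbb E\,b\big(\operatorname{law}(\xi^\circ\mid s^\circ),\tau\big).$$

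For cubes containing $\mu$, Lemma 1(d) gives $\theta_Q-\theta\to0$, so $\tau(\theta_Q)-\tau\to0$. The rounding in the first stage moves $\xi$ by at most $2/R$. By uniform continuity of $b$ for bounded $\tau$, the last expectation is $\beta(\tau)+o(1)$. The right side thus tends to $|y|^2$. ∎

### 4.3 Consequences

**Risk.** The limit law of $2n\,\mathrm{KL}(p_\theta\|p_{\hat\theta})$ has mean $\operatorname{tr}(\operatorname{var}(\phi)\Sigma)$, which is $d$ for maximum likelihood. Taking $W=f$, the optimal value for neighborhoods of size $k$ is, in the sense of Theorem 1,

$$(1+o(1))\Big(d-1+\frac1{\rho(\tau)}\Big).$$

When $\log k=o(\sqrt\ell)$, for example when $k$ is polynomial in $\ell$, this is asymptotic to $4\sigma^2\ell/\log^2k$.

**Direction.** A smooth function of $\theta/|\theta|$ has gradient orthogonal to $\theta$, so the second term of (1) does not affect its asymptotic variance. Every such function is estimated with full efficiency, however slowly $k$ grows.

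The threshold for full efficiency needs no averaging over $\theta$.

**Corollary 1.** *If $\log k/\sqrt\ell\to\infty$, some partitions of size at most $k$ satisfy $\ell\Sigma_r(\theta)\to f(\theta)^{-1}$ for all $\theta\in\Theta$. Conversely, if partitions of size at most $k$ achieve this at even one $\theta\in\Theta$, then $\log k/\sqrt\ell\to\infty$.*

*Proof.* For the first claim, apply Theorem 1(a) with size $\lfloor e^{j\sqrt\ell}\rfloor$ and let $j\to\infty$ slowly. Use $\rho(\tau)\to1$ and $\Gamma_r\preceq\operatorname{var}(\phi)$.

For the converse, let $S=-\log p_\theta(Z)$ and $S_r=-\log p_\theta(r(Z))$. Full efficiency forces $\operatorname{var}\mathbb E[S\mid r]=o(\ell)$. But $\mathbb E[S\mid r]\ge S_r$, and

$$\mathbb P\big(S_r\ge\mathbb ES+\sqrt\ell\big)\ge\mathbb P\big(S\ge\mathbb ES+2\sqrt\ell+\log k\big)-e^{-\sqrt\ell}.$$

Along any subsequence with $\log k=O(\sqrt\ell)$, the right side is bounded away from zero by asymptotic normality. This is a contradiction. ∎

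## 5. Multiple Components

With one component, the variance of the score equals the sensitivity, so small sensitivity means large error. With two components, the scores can nearly cancel while the sensitivities add. We now arrange this cancellation exactly to leading order.

**Theorem 2.** *Assume (A1)–(A3) and $k/\sqrt\ell\to\infty$. There are partitions $r_1,r_2$ of size at most $k$, not depending on $\theta$, such that the two-component estimator satisfies $\ell\Sigma(\theta)\to f(\theta)^{-1}$ uniformly on compact subsets of $\Theta$. Each component used alone has $\Sigma_{r_j}\to4I$.*

*Proof.* Tile $\mathbb Z^d$ by the boxes $2v+\{0,1\}^d$ for $r_1$, and by the same boxes shifted by $(1,\dots,1)$ for $r_2$. Suppose $N_0$ outcomes have features in a given box. Sort them by feature vector and deal them cyclically into $m=\lceil N_0/k\rceil$ blocks.

Each block has size at most $k$. It contains $N(v)/m+O(1)$ outcomes of each feature vector $v$ in the box. Either $m=1$ or $N_0/m\ge k/2$, and $e^{\theta\cdot v}$ varies by a bounded factor over the box. Hence the law of $\phi$ given the block is within $O(1/k)=o(\ell^{-1/2})$ of its law given the box.

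Fix $v$ with $|x(v)|\le\ell^{1/4}$. Let $\epsilon_i=1$ if $v_i$ is even and $\epsilon_i=-1$ otherwise. The two boxes containing $v$ are $v+B$ and $v-B$, where $B=\prod_i\{0,\epsilon_i\}$. The uniform law on $\pm B$ has mean $\pm\epsilon/2$ and covariance $I/4$. Lemma 1(e) describes the tilt away from this uniform law, and gives

$$\mathbb E[\phi\mid\phi\in v\pm B]=v\pm\frac\epsilon2-\frac14(\ell f)^{-1/2}x(v)+o(\ell^{-1/2})(1+|x(v)|).$$

The terms $\pm\epsilon/2$ cancel in the score. On the event $|X|\le\ell^{1/4}$ we obtain

$$\psi=\tfrac12(\ell f)^{-1/2}X+o(\ell^{-1/2})(1+|X|).$$

The complementary event has probability $O(e^{-c\ell^{1/4}})$ by Lemma 1(a), and $\psi$ is bounded. So $2(\ell f)^{1/2}\psi=X+o_{L^2}(1)$.

Substituting into (2) gives $\Gamma=I/2+o(1)$ and $\ell\,\mathbb E[\psi\psi^\top]=f^{-1}/4+o(1)$. Hence $\ell\Sigma\to f^{-1}$. The law of $\phi$ in a typical block tends to the uniform law on its box, so $\Gamma_{r_j}\to I/4$. ∎

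Each of these components has relative efficiency of order $1/\ell$. Their unweighted sum has relative efficiency tending to one.

## 6. Application: Tagging

Let $z$ consist of a binary input sequence $x_1,\dots,x_\ell$ and binary tags $y_1,\dots,y_\ell$, with features

$$\phi=\Big(\sum_ty_t,\ \sum_ty_ty_{t+1},\ \sum_tx_t,\ \sum_tx_ty_t\Big).$$

We check the assumptions on $\Theta=\mathbb R^4\setminus\{0\}$. Assumption (A1) is clear. The transfer matrix is positive and analytic in $\theta$. By the Perron–Frobenius theorem, $A/\ell$ converges uniformly on a complex neighborhood of each real $\theta$, so its Hessian converges locally uniformly.

For (A3), condition on every fifth position. The stretches of four positions in between become independent. In each stretch, set the two end positions to zero. The middle two can then contribute any of

$$0,\quad(1,0,0,0),\quad(2,1,0,0),\quad(0,0,1,0),\quad(1,0,1,1),$$

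each with conditional probability bounded below on compact parameter sets. These vectors generate $\mathbb Z^4$. Each stretch therefore has characteristic function of modulus at most $e^{-c|t|^2}$ on $[-\pi,\pi]^4$, and covariance at least $cI$. This gives (A3) and $f\succ0$.

The most probable tagging $\arg\max_y p_\theta(y\mid x)$ depends only on $\theta/|\theta|$. Neighborhoods of any diverging size can thus estimate the parameters of this tagger as accurately as maximum likelihood. The cost of small neighborhoods falls entirely on the temperature, which sets how confident the model is.

## 7. Related Work

The framework and formula (2) are from Liang and Jordan (2008). Li et al. (2024) prove that efficiency increases with mask size when one random mask is drawn per example, and bound the variance by a Poincaré constant. Neither paper optimizes over neighborhoods of a given cardinality.

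Mardia et al. (2009) obtain fully efficient composite likelihoods in the special class of closed exponential families. Xu et al. (2024) give examples in which correlation between components has surprising effects on efficiency. Theorem 2 uses such correlation to reach full efficiency in every model satisfying (A1)–(A3).

Ranking noise-contrastive estimation approaches full efficiency as the number of negatives grows in a fixed model (Ma & Collins, 2018), and is nearly efficient with a well-matched sampler (Singh et al., 2023). It reweights candidates by a proposal density. It therefore lies outside the partition framework, and our lower bounds do not apply to it.

The closest quantitative result is the bound of Reeb and Wolf (2015), whose two-level extremizer also appears in thermometry (Correa et al., 2015). Through (5), it already implies that nonvanishing efficiency requires $\log k=\Omega(\sqrt\ell)$, and it suggests the constant $4$ for small $\tau$. That bound concerns one freely chosen distribution on $k$ points. Theorem 1 shows that a given model can be partitioned to attain it for small $\tau$, at all parameters at once and with no loss in other directions. Theorem 1 also gives the strictly smaller optimal efficiency when $\tau$ is of order one.

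A similar square-root cost, caused by the spread of log-probabilities, occurs in entanglement dilution (Hayden & Winter, 2003; Harrow & Lo, 2004). The translation step in Lemma 2 follows the argument behind Le Cam's almost-everywhere convolution theorem (van der Vaart, 1998, Chapter 8). Lemma 1 uses standard local limit methods, and the conditioning in Section 6 follows Dobrushin and Tirozzi (1977).

## 8. Summary

We have found the optimal variance of a one-component estimator as a function of neighborhood size. Small neighborhoods need lose only the scale of the parameter, with efficiency $\rho(\tau)$ in that direction. A second component reduces the size needed for full efficiency exponentially.

These results describe statistical limits for well-specified models with a fixed number of features. They are not fast algorithms for general models, since the constructions require counting or listing outcomes by feature vector. We also do not know whether the size in Theorem 2 can be reduced further.
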